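# SINGULAR LAGRANGE MULTIPLIERS IN CONE-CONSTRAINED PORTFOLIO OPTIMIZATION WITH A WEALTH FLOOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lagrange multipliers of an almost-sure lower bound on terminal wealth, in a Brownian market with zero interest and bounded random parameters. The criterion is either mean-variance or a continuously differentiable, concave utility of sublinear power growth. The portfolio lies in a closed, convex cone other than the whole space, and the best Sharpe ratio available in this cone is bounded away from zero. For an open and dense set of such markets, in the uniform norm on the market price of risk, we show that every multiplier is nonzero and purely finitely additive. When marginal utility is Lipschitz near the floor, we also find the exact regularity which prevents this. If the Sharpe ratio has a Dini modulus of continuity at the terminal time, then some multiplier has a nonzero countably additive part. For each modulus which fails the Dini condition, there is a market in which no multiplier has one.

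*Keywords:* Convex duality; portfolio insurance; finitely additive measure; Dini condition

2020 Mathematics Subject Classification: Primary 91G10; 93E20; 49N15

## 1. Introduction

This paper concerns an investor who maximizes the expected utility, or minimizes the variance, of terminal wealth in a Brownian market with bounded random parameters. The portfolio must lie in a closed, convex set $K\subset\mathbb R^N$, and the terminal wealth must almost surely be at least a given floor. Our aim is to decide whether the Lagrange multiplier of the floor can be taken to be a random variable.

Labbé and Heunis [9, Example 7.1] derived optimality relations for the utility problem, in which the dual variable is an Itô process. They solved these relations for $K=\mathbb R^N$, and observed that a multiplier can be sought in the dual space $(L^\infty)^*$. Heunis [5] established the existence of multipliers in that space for quadratic loss. The mean-variance problem has been solved without finitely additive measures when the portfolio is unconstrained [1], and when $K$ is a cone and the parameters are nonrandom [11]. Optimality conditions in terms of auxiliary markets are given in [4].

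One might therefore hope to extend the solution in [9] to other sets $K$, and to dispense with $(L^\infty)^*$. The known obstructions to countable additivity do not rule this out. Larsen *et al.* [10] showed that the finitely additive dual variables of [2] are needed when there is a nonreplicable endowment, but a constant floor is replicable. The counterexamples in [6, Example 5.1] and [7, Theorem 5.3] fall outside the class of markets with a bounded horizon and a bounded market price of risk. Within that class, and without a floor, the dual optimizer is countably additive whenever relative risk aversion is bounded away from zero and infinity [7, Example 5.2].

We show that the extension fails for most markets. Let the interest rate be zero, let $K\ne\mathbb R^N$ be a closed, convex cone, and consider the markets in which the best Sharpe ratio permitted by $K$ is bounded away from zero. On an open and dense set of these markets, *every* multiplier is nonzero and *purely* finitely additive (Proposition 6.1). The same set serves for every floor below the initial wealth, for every utility satisfying the smoothness and growth requirements of Condition 3.1, and for the mean-variance problem. We know of no earlier example, with a constant floor and bounded parameters, in which even a part of the multiplier must be singular.

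We then determine how much regularity prevents the complete loss of the countably additive part, assuming that marginal utility is Lipschitz near the floor. A modulus of continuity $\omega$ for the Sharpe ratio at the terminal time suffices if $\int_0\omega(s)s^{-1}\,ds<\infty$ (Proposition 7.1). If this integral diverges, there is a counterexample which agrees with a prescribed constant-Sharpe-ratio market with probability arbitrarily close to one (Proposition 7.2).

The proofs rest on an asymptotic formula for the marginal value of wealth. Where the countably additive part of a multiplier is positive, the optimal wealth approaches the floor exponentially fast. Its marginal value is then governed by long-shot strategies, and stays sensitive to relative changes in the Sharpe ratio however little time remains. News of such changes which cannot be hedged makes the marginal value oscillate. Since this process is a nonnegative local martingale, it cannot oscillate too much.

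Sections 2 and 3 describe the market and the problem. Section 4 identifies the largest possible countably additive part of a multiplier, and Section 5 proves the asymptotic formula. The main results are in Sections 6 and 7.

## 2. Market model

We use the model of [9] with zero interest rate. Thus $W$ is an $\mathbb R^N$-valued Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$, and $L^\infty:=L^\infty(\Omega,\mathcal F_T,\mathrm P)$. All processes are progressively measurable. The following data are fixed throughout.

**Condition 2.1.** *The $N\times N$ volatility process $\sigma$ and its inverse are uniformly bounded, and $K\subset\mathbb R^N$ is a closed, convex cone.*

By a *market* we mean a uniformly bounded, $\mathbb R^N$-valued process $\theta$, the market price of risk. Its essential supremum norm is $\|\theta\|_\infty$. A *wealth process* is a process $X$ which is bounded below by a constant and satisfies
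$$dX(t)=\pi^\top(t)\sigma(t)[\theta(t)\,dt+dW(t)]$$
for some $K$-valued $\pi$ with $\int\|\pi\|^2dt<\infty$ almost surely (a.s.).

Let $H:=\mathcal E(-\theta^\top\bullet W)$, where $\mathcal E$ is the stochastic exponential, and let $d\mathrm Q:=H(T)\,d\mathrm P$. Every wealth process is a $\mathrm Q$-supermartingale. If $X\ge0$, $\gamma\in(0,1)$, and $\tau\ge t$ is a stopping time, then Hölder's inequality gives
$$\mathrm E[X^{1-\gamma}(T)\mid\mathcal F_\tau]\le X^{1-\gamma}(\tau)\exp\{\|\theta\|_\infty^2(T-t)/(2\gamma)\}.\tag{2.1}$$

Let $\Gamma(t):=\sigma^\top(t)K$, and let $\lambda(t)$ be the length of the projection of $\theta(t)$ on $\Gamma(t)$. This is the best Sharpe ratio which the constraint permits. We work with the markets in
$$\mathcal M:=\{\theta:\ \underline\lambda:=\operatorname{ess\,inf}\lambda>0\}.$$
For $\theta\in\mathcal M$, write the projection as $\lambda(t)e(t)$. Then $e$ is a $\Gamma$-valued process of unit vectors, and
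$$e^\top\theta=\lambda,\qquad \phi^\top\theta\le\lambda\,\phi^\top e\quad\text{for }\phi\in\Gamma.\tag{2.2}$$

**Remark 2.1.** Since $\lambda$ is a Lipschitz function of $\theta$, the set $\mathcal M$ is open. If $K$ contains a line $\mathbb R\pi$, as in an unconstrained incomplete market, then $\mathcal M$ is also dense in the space of all markets. Indeed, $\lambda\ge|u^\top\theta|$ for $u:=\sigma^\top\pi/\|\sigma^\top\pi\|$, and we may add $\pm\varepsilon u$ to $\theta$ according to the sign of $u^\top\theta$.

For a process $\phi$ with $\int_t^T\|\phi\|^2dv<\infty$ a.s., put
$$D_t^\phi(u):=\exp\Big\{\int_t^u\phi^\top dW+\int_t^u\big(\phi^\top\theta-\tfrac12\|\phi\|^2\big)dv\Big\},\qquad u\in[t,T].$$
The strictly positive wealth processes on $[t,T]$ which start at $1$ are exactly the $D_t^\phi$ with $\Gamma$-valued $\phi$.

## 3. The optimization problem

**Condition 3.1.** *The floor $\zeta$ and the initial wealth $x_0$ are constants with $\zeta<x_0$. The utility $U:\mathbb R\to[-\infty,\infty)$ is concave and nondecreasing, and is finite and of class $C^1$ on a neighbourhood of $[\zeta,\infty)$. Moreover, $U'(x_0)>0$, and $U(x)\le x^p$ for some $p\in(0,1)$ and all large $x$.*

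For $\xi\in L^\infty$, let
$$\vartheta(\xi):=\sup\{\mathrm E[U(X(T))]:\ X\text{ is a wealth process},\ X(0)=x_0,\ X(T)\ge\zeta+\xi\}.$$
The problem of interest has value $\vartheta(0)$. A *multiplier* is an element $\Lambda\in(L^\infty)^*$ such that
$$\vartheta(\xi)+\Lambda(\xi)\le\vartheta(0),\qquad\xi\in L^\infty.\tag{3.1}$$
Since $\vartheta$ is concave, it is enough to check (3.1) near $\xi=0$. Since $\vartheta$ is nonincreasing, multipliers are nonnegative.

By the Yosida–Hewitt theorem [12], there is a largest $f\in L^1$ such that $\mathrm E[f\xi]\le\Lambda(\xi)$ for all $\xi\ge0$, and the remainder of $\Lambda$ is purely finitely additive. We call $f$ the *regular part* of $\Lambda$, and say that $\Lambda$ is *singular* if $f=0$.

**Remark 3.1.** Translating wealth and making an affine change of $U$, we assume in all proofs that $\zeta=0$, $U(0)=0$, and $U'(0)=1$. There are then constants $k$ and $\gamma_0\in(0,1)$ such that
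$$0\le xU'(x)\le U(x)\le\min\{x,kx^{1-\gamma}\},\qquad x\ge0,\ \ 0<\gamma\le\gamma_0.\tag{3.2}$$
Below, $k$ denotes a finite constant which may change from line to line.

**Lemma 3.1.** *Under Conditions 2.1 and 3.1, the value $\vartheta(0)$ is finite and is attained by a wealth process $\bar X\ge0$.*

*Proof.* Feasible wealth processes are nonnegative. By (2.1) and (3.2), their terminal utilities are uniformly integrable. Every sequence of nonnegative random variables has forward convex combinations which converge a.s. in $[0,\infty]$ [3, Lemma A1.1]. Hence there is a maximizing sequence $X_n$ for which $X_n(T)$ converges a.s.

Write $1+X_n=(1+x_0)D_0^{\phi_n}$. Since $\log(1+X_n)\ge0$, localization gives
$$\mathrm E_{\mathrm Q}\int_0^T\|\phi_n\|^2dt\le2\log(1+x_0).$$
Forward convex combinations of the $\phi_n$ therefore converge in $L^2(\mathrm Q\otimes dt)$ to a $\Gamma$-valued $\phi$. The map $\phi\mapsto\log D_0^\phi(T)$ is concave, so $\bar X:=(1+x_0)D_0^\phi-1$ satisfies $\bar X(T)\ge\lim_nX_n(T)$. Thus $\bar X$ is feasible and optimal. ∎

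## 4. The marginal value of wealth

In this section and the next, Conditions 2.1 and 3.1 hold and $\theta\in\mathcal M$. Fix $\bar X$ as in Lemma 3.1, and let $Z:=U'(\bar X(T))\in[0,1]$. Differentiation along the segment from $\bar X$ to a feasible $X$, justified by monotone convergence, gives
$$\mathrm E[ZX(T)]\le\mathrm E[Z\bar X(T)]<\infty.\tag{4.1}$$

**Remark 4.1.** The optimal wealth does not reach the floor before $T$. To see this, fix $t<T$, and note that $Z=1$ on $\{\bar X(t)=0\}$. Let $X$ equal $x_0$ until $t$ and $x_0D_t^{je}$ afterwards. The left side of (4.1) is then at least $x_0\mathrm P(\bar X(t)=0)\exp\{j\underline\lambda(T-t)\}$. Letting $j\to\infty$ shows that this probability is zero.

We may therefore write $\bar X=x_0D_0^{\bar\phi}$ on $[0,T)$, and define
$$Y(t):=\frac{\mathrm E[Z\bar X(T)\mid\mathcal F_t]}{\bar X(t)},\qquad t<T.$$
This is the counterpart of the dual optimizer of [6].

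**Lemma 4.1.** *The process $Y$ has the following properties.*

(i) *If $t<T$ and $D\ge0$ is a wealth process on $[t,T]$ with $D(t)=1$, then $\mathrm E[ZD(T)\mid\mathcal F_t]\le Y(t)$.*

(ii) *$Y$ is a continuous local martingale, and has a finite limit $Y(T)$ at $T$. For each strictly positive wealth process $X$, the product $YX$ is a supermartingale on $[0,T]$.*

(iii) *$Y(T)-Z=(Y(T)-1)^+$.*

(iv) *For each $t<T$, the random variable $\sup_{u\ge t}Y(u)$ is not essentially bounded.*

*Proof.* For (i), apply (4.1) to the process which switches from $\bar X$ to $\bar X(t)D$ on an arbitrary event in $\mathcal F_t$.

For (ii), let $t<u<T$, and apply (i) to the process which is proportional to $X$ on $[t,u]$ and to $\bar X$ on $[u,T]$. This shows that $YX$ is a supermartingale on $[0,T)$. By martingale representation we can write $dY=\dot Y\,dt+\psi^\top dW$. Computing the drift of $YD_0^\phi$, we obtain
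$$\dot Y+\phi^\top(\theta Y+\psi)\le0\tag{4.2}$$
for $\Gamma$-valued $\phi$, with equality for $\phi=\bar\phi$. The choices $\phi=0$ and $\phi=2\bar\phi$ force $\dot Y=0$. Supermartingale convergence and Fatou's lemma extend the assertions to $T$.

Taking $D=1$ in (i) gives $Y(t)\ge\mathrm E[Z\mid\mathcal F_t]$, so $Y(T)\ge Z$. On $\{\bar X(T)>0\}$ we have $Y(T)=Z\le1$, and on the complement $Z=1$. This proves (iii).

Finally, suppose that $Y\le b$ on $[t,T]$ for a constant $b$. By (4.2) with $\phi=e$, the process $YD_t^{-je}$ is a local submartingale for $j>0$. It is dominated by an integrable random variable, so
$$\mathrm E[Z]\le\mathrm E[Y(t)]\le b\,\mathrm E[D_t^{-je}(T)]\le b\exp\{-j\underline\lambda(T-t)\}.$$
Hence $Z=0$ a.s. This is impossible, because $U'(x_0)>0$ and $\mathrm P(\bar X(T)\le x_0)>0$. ∎

**Proposition 4.1.** *Assume Conditions 2.1 and 3.1, with the normalization of Remark 3.1, and let $\theta\in\mathcal M$. Every multiplier has total mass $Y(0)-\mathrm E[Z]>0$, and its regular part is at most $(Y(T)-1)^+$. There exists a multiplier whose regular part equals $(Y(T)-1)^+$.*

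*Proof.* Let $\Lambda$ be a multiplier with regular part $f$. Fix $t<T$ and an event $A\in\mathcal F_t$ on which $\bar X(t)$ is bounded. On $A$, multiply the optimal portfolio by $1-\varepsilon$ after time $t$. Since $K$ is a cone, this is allowed for small $\varepsilon$ of either sign. The resulting terminal wealth is
$$X^\varepsilon(T)=\bar X(T)+\varepsilon1_A[\bar X(t)-\bar X(T)]\ge\varepsilon1_A\bar X(t).$$
By (3.1), the concave function $\varepsilon\mapsto\mathrm E[U(X^\varepsilon(T))]+\varepsilon\Lambda(1_A\bar X(t))$ is maximal at $0$. Differentiating gives
$$\Lambda(1_A\bar X(t))=\mathrm E[(Y(t)-Z)1_A\bar X(t)].$$
The case $t=0$ gives the total mass. For general $t$ we get $\mathrm E[f\mid\mathcal F_t]\le Y(t)-\mathrm E[Z\mid\mathcal F_t]$, and the bound on $f$ follows as $t\uparrow T$. The right side of this inequality is a nonnegative supermartingale. If it started at zero we would have $Y\le1$, contrary to Lemma 4.1(iv).

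For the last assertion, let $j>Y(0)$ and put
$$\tau_j:=\inf\{t:Y(t)\ge j\}\wedge T,\qquad Z_j:=Y(\tau_j)H(T)/H(\tau_j).$$
Then $\mathrm E[Z_j]=Y(0)$ and $Z_j\to Y(T)$ a.s. Let $X$ be a wealth process with $X(0)=x_0$ and $X(T)\ge\xi$. Adding a constant to make $X$ positive, and using the supermartingale properties of $YX$ and $HX$, we find that
$$\mathrm E[Z_jX(T)]\le x_0Y(0)=\mathrm E[Z\bar X(T)].$$
Let $\Lambda$ be a weak-star cluster point of $Z_j-Z$ in $(L^\infty)^*$. Fatou's lemma, applied to $Z_j(X(T)-\xi)$, and the inequality $Y(T)\ge Z$ give
$$\Lambda(\xi)\le\mathrm E[Z(\bar X(T)-X(T))]\le\mathrm E[U(\bar X(T))]-\mathrm E[U(X(T))].$$
Thus $\Lambda$ is a multiplier. By Fatou's lemma again, its regular part is at least $Y(T)-Z$. ∎

**Remark 4.2.** Multipliers therefore exist and are nonzero. All of them are singular if and only if $Y(T)\le1$ a.s.

## 5. Behaviour near the floor

### 5.1. An asymptotic formula

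Fix $t<T$ and write $s:=T-t$. For $a\ge0$, let $\Phi_t(a)$ be the set of $\Gamma$-valued processes $\phi$ on $[t,T]$ with $\int_t^T\|\phi\|^2du\le a^2/s$ a.s. For such $\phi$, let $\mathrm P^\phi$ have density $\mathcal E(\phi^\top\bullet W)(T)$, with integration starting at $t$, and put $I^\phi:=\int_t^T\phi^\top\theta\,du$. Define
$$g_t(a):=\operatorname*{ess\,sup}_{\phi\in\Phi_t(a)}\log\mathrm E[D_t^\phi(T)\mid\mathcal F_t]=\operatorname*{ess\,sup}_{\phi\in\Phi_t(a)}\log\mathrm E^\phi[\exp I^\phi\mid\mathcal F_t].$$
This change of measure is familiar from risk-sensitive portfolio theory [8]. Neither $\Phi_t(a)$ nor $\mathrm P^\phi$ depends on $\theta$.

Suppose that $\lambda_-\le\lambda\le\lambda_+$ on $[t,T)$, where $\lambda_\pm$ are $\mathcal F_t$-measurable. The choice $\phi=(a/s)e$, together with (2.2) and the Cauchy–Schwarz inequality, gives
$$\lambda_-a\le g_t(a)\le\lambda_+a.\tag{5.1}$$
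We also have
$$0\le g_t(b)-g_t(a)\le\|\theta\|_\infty\sqrt{b^2-a^2},\qquad a\le b.\tag{5.2}$$
To see this, set $\phi\in\Phi_t(b)$ equal to zero once $\int\|\phi\|^2du$ reaches $a^2/s$. This changes $I^\phi$ by at most the right side of (5.2), and does not change $\mathrm P^\phi$ up to that stopping time. We take a version of $g_t$ which is continuous in $a$.

We measure the closeness of the optimal wealth to the floor by
$$\bar a(t):=\sqrt{2(T-t)\log^+(1/\bar X(t))},$$
and put $\rho(s):=s^{1/8}+1-U'(s)$, which tends to zero with $s$.

**Proposition 5.1.** *For each $m\ge1$ there is a nonrandom $k$ such that, for all sufficiently small $s=T-t$ and all $a\in[1/m,m]$,*
$$\begin{aligned}\log Y(t)&\le g_t(a)+k\rho(s)&&\text{a.s. on }\{\bar a(t)\le a\},\\ \log Y(t)&\ge g_t(a)-k\rho(s)&&\text{a.s. on }\{\bar a(t)\ge a\}.\end{aligned}$$

*Proof.* Put $c:=\exp\{-a^2/(2s)\}$ and $\gamma:=s^{1/4}$. For small $s$ we have $\gamma\le\min\{\gamma_0,\frac14\}$ and
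$$\exp\{-\gamma^2a^2/(2s)\}\le s.\tag{5.3}$$

For the upper bound, let $b^2:=a^2/(1-2\gamma)$, so that $(1-\gamma)b^2\ge(1+\gamma)a^2$. Let $\tau$ be the first time at which $\int_t^\cdot\|\bar\phi\|^2du$ reaches $b^2/s$, with $\tau:=T$ if there is none. Then $\phi:=\bar\phi1_{[t,\tau]}$ belongs to $\Phi_t(b)$. With $x:=\max\{\bar X(t),c\}$ we have $\bar X(\tau)\le xD_t^\phi(T)$, so (2.1) and (3.2) yield
$$\mathrm E[U(\bar X(T))\mid\mathcal F_\tau]\le xD_t^\phi(T)+k\,[xD_t^\phi(T)]^{1-\gamma}1_{\{\tau<T\}}.$$
On $\{\tau<T\}$,
$$[D_t^\phi(T)]^{1-\gamma}=\mathcal E((1-\gamma)\phi^\top\bullet W)(T)\exp\Big\{(1-\gamma)I^\phi-\frac{\gamma(1-\gamma)b^2}{2s}\Big\}.$$
Since $|I^\phi|\le k$ and $x^{-\gamma}\le c^{-\gamma}$, it follows from (5.3) that
$$\mathrm E[U(\bar X(T))\mid\mathcal F_t]\le\max\{\bar X(t),c\}\,[\exp g_t(b)+ks].\tag{5.4}$$
By (3.2), the left side is at least $\bar X(t)Y(t)$. On $\{\bar a(t)\le a\}$ we have $\bar X(t)\ge c$, and the first assertion follows from (5.2).

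For the lower bound, work on $\{\bar a(t)\ge a\}=\{\bar X(t)\le c\}$, where the right side of (5.4) is at most $kc$. Now take $b^2:=(1-2\gamma)a^2$, $x:=c/s$, and any $\phi\in\Phi_t(b)$. Concavity gives $U(z)\le U(\bar X(T))+Zz$ for $z\ge0$. Hence, by Lemma 4.1(i),
$$\mathrm E[U(xD_t^\phi(T))\mid\mathcal F_t]\le x[Y(t)+ks].$$
On the other hand, $U(z)\ge U'(s)z-s^{-\gamma}z^{1+\gamma}$ for $z\ge0$, as one sees by considering $z\le s$ and $z>s$. Since $(1+\gamma)b^2\le(1-\gamma)a^2$, (5.3) gives
$$s^{-\gamma}x^\gamma\,\mathrm E\big[[D_t^\phi(T)]^{1+\gamma}\mid\mathcal F_t\big]\le ks^{-2\gamma}c^\gamma\exp\Big\{\frac{\gamma(1+\gamma)b^2}{2s}\Big\}\le ks.$$
Combining these estimates and maximizing over $\phi$, we obtain $Y(t)\ge U'(s)\exp g_t(b)-ks$. The second assertion follows from (5.2). ∎

**Remark 5.1.** Let $1<y_1<y_2$, and choose $m$ with $\|\theta\|_\infty/m<\log y_1$ and $\underline\lambda m>\log y_2$. Proposition 5.1, (5.1), and continuity in $a$ show that, for each $t$ close enough to $T$,
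$$\frac1m\le\bar a(t)\le m,\qquad|\log Y(t)-g_t(\bar a(t))|\le k\rho(T-t)\tag{5.5}$$
a.s. on $\{y_1\le Y(t)\le y_2\}$.

### 5.2. News which cannot be hedged

Suppose that $K\ne\mathbb R^N$, and choose $v\ne0$ with $v^\top\pi\le0$ for all $\pi\in K$. Then $\nu:=\sigma^{-1}v/\|\sigma^{-1}v\|$ satisfies $\nu^\top\phi\le0$ for $\phi\in\Gamma$, and $B:=\nu^\top\bullet W$ is a scalar Brownian motion.

**Condition 5.1.** *We are given nonrandom times $0\le t_n'<t_n<t_{n+1}'<T$ such that $s_n:=T-t_n<1$, $t_n-t_n'\le s_n^2$, and $\sum_ns_n<\infty$. We are also given events $A_n:=\{B(t_n)-B(t_n')>z_n\}$, with nonrandom $z_n$.*

The events $A_n$ are independent.

**Lemma 5.1.** *Under Condition 5.1, the following statements hold.*

(i) *$\mathrm P^\phi(A_n\mid\mathcal F_{t_n'})\le\mathrm P(A_n)$ for every $\phi\in\Phi_{t_n'}(a)$.*

(ii) *For every $a\ge0$,*
$$g_{t_n'}(a)\le\|\theta\|_\infty a\sqrt{s_n}+\operatorname*{ess\,sup}_{\phi\in\Phi_{t_n'}(a)}\log\mathrm E^\phi[\exp g_{t_n}(a)\mid\mathcal F_{t_n'}].$$

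(iii) *Almost surely on $\{Y(T)>1\}$, the numbers $a_n:=\bar a(t_n')$ eventually lie in a compact subset of $(0,\infty)$, the numbers $\Delta_n:=\log[Y(t_n)/Y(t_n')]$ are square summable, and*
$$g_{t_n}(a_n)-g_{t_n'}(a_n)\le\Delta_n+O(\rho(2s_n)).$$
*The implied constant may be random.*

*Proof.* Under $\mathrm P^\phi$, the process $B$ is a Brownian motion with drift $\nu^\top\phi\le0$. This gives (i). For (ii), note that $\int_{t_n'}^{t_n}\|\phi\|\,du\le a\sqrt{s_n}$, and that the restriction of $\phi$ to $[t_n,T]$ belongs to $\Phi_{t_n}(a)$.

For (iii), stop $Y$ when it reaches a high level. The increments of the resulting bounded martingale are orthogonal, so $\sum_n[Y(t_n)-Y(t_n')]^2<\infty$ a.s. Thus $\sum_n\Delta_n^2<\infty$ on $\{Y(T)>1\}$. On that event (5.5) applies at $t_n'$ and $t_n$ for all large $n$, with suitable rational $y_1$ and $y_2$.

By Markov's inequality under $\mathrm Q$ and the Borel–Cantelli lemma, eventually $\bar X(t_n)\le\bar X(t_n')/s_n$. Hence
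$$\bar a^2(t_n)\ge\frac{a_n^2}{1+s_n}-2s_n\log\frac1{s_n}\ge a_n^2-O(s_n^{1/2}).$$
By (5.2), $g_{t_n}(\bar a(t_n))\ge g_{t_n}(a_n)-O(s_n^{1/4})$. Together with (5.5), this proves (iii). ∎

## 6. Generic markets

Assume that $K\ne\mathbb R^N$. Fix $\theta^0\in\mathcal M$ and $\varepsilon\in(0,\frac12)$. Write $\lambda_0$ and $g_t^0$ for the quantities $\underline\lambda$ and $g_t$ of the market $\theta^0$. We construct a ball of markets near $\theta^0$ in which $Y(T)\le1$.

*Step I.* For $n\ge1$, let $s_n:=\min\{T,1\}/(n+1)!$ and $t_n:=T-s_n$. For a time $t_n'<t_n$ still to be chosen, put
$$\hat g_n(a):=\mathrm E[g_{t_n}^0(a)\mid\mathcal F_{t_n'}],\qquad F_n:=\Big\{\sup_{a\le n}|g_{t_n}^0(a)-\hat g_n(a)|>\frac1n\Big\}.$$
The Brownian filtration is left continuous, and both functions have the modulus of continuity (5.2). Hence $\mathrm P(F_n)\to0$ as $t_n'\uparrow t_n$. Choose $t_n'\in[t_n-s_n^2,t_n)$ so that $\mathrm P(F_n)\le2^{-n}\exp\{-n/s_n\}$. Then, a.s. for all large $n$,
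$$F_n\text{ does not occur},\qquad\mathrm P(F_n\mid\mathcal F_{t_n'})\le\exp\{-n/s_n\}.\tag{6.1}$$

Choose $z_n$ so that $\mathrm P(A_n)=1/(n+1)$. Condition 5.1 holds, and infinitely many $A_n$ occur a.s. Let $\theta^\varepsilon:=\theta^0$ on $[0,t_1)$, and let
$$\theta^\varepsilon:=(1-\varepsilon1_{A_n^c})\,\theta^0\quad\text{on }[t_n,t_{n+1}).$$
Thus $A_n$ is rare good news about the next period. Fix any market $\theta$ such that
$$\|\theta-\theta^\varepsilon\|_\infty<\varepsilon\lambda_0/4.\tag{6.2}$$
It belongs to $\mathcal M$, since its Sharpe ratio is at least $(1-5\varepsilon/4)\lambda_0$. Fix also any $U$, $\zeta$, and $x_0$ satisfying Condition 3.1.

*Step II.* We compare $g_{t_n}$ with $g_{t_n'}$ in the market $\theta$. The terms $o(1)$ below tend to zero a.s., uniformly for $a$ in bounded sets. For $\phi\in\Phi_{t_n}(a)$, the Cauchy–Schwarz inequality gives
$$\Big|I^\phi-(1-\varepsilon1_{A_n^c})\int_{t_n}^T\phi^\top\theta^0du\Big|\le\frac{\varepsilon\lambda_0a}4+\|\theta^0\|_\infty\,a\sqrt{\frac{s_{n+1}}{s_n}}.$$
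The last term is $o(1)$. Using Jensen's inequality on $A_n^c$, we obtain
$$g_{t_n}(a)\ge g_{t_n}^0(a)-\varepsilon\lambda_0a/4-o(1)\quad\text{on }A_n,\tag{6.3}$$
$$g_{t_n}(a)\le(1-\varepsilon)g_{t_n}^0(a)+\varepsilon\lambda_0a/4+o(1)\quad\text{on }A_n^c,\tag{6.4}$$
with nonrandom error terms.

For $\phi\in\Phi_{t_n'}(a)$, Lemma 5.1(i), the Cauchy–Schwarz inequality, and (6.1) show that
$$\mathrm P^\phi(A_n\cup F_n\mid\mathcal F_{t_n'})\le\frac1{n+1}+\exp\Big\{\frac{a^2}{2s_n}\Big\}\mathrm P(F_n\mid\mathcal F_{t_n'})^{1/2}=o(1).$$
In Lemma 5.1(ii), use the bound $g_{t_n}(a)\le\|\theta\|_\infty a$ on $A_n\cup F_n$, and use (6.4) on the complement. This gives
$$g_{t_n'}(a)\le(1-\varepsilon)\hat g_n(a)+\varepsilon\lambda_0a/4+o(1).$$
By (6.1), we may replace $\hat g_n$ by $g_{t_n}^0$ here. Subtracting from (6.3), and using $g_{t_n}^0(a)\ge\lambda_0a$, we conclude that
$$g_{t_n}(a)-g_{t_n'}(a)\ge\varepsilon\lambda_0a/2-o(1)\quad\text{on }A_n.\tag{6.5}$$

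*Step III.* On $\{Y(T)>1\}$, put $a=a_n$ in (6.5) and let $n\to\infty$ through the indices for which $A_n$ occurs. By Lemma 5.1(iii), the left side has upper limit at most zero, whereas the right side has a positive lower limit. Therefore $Y(T)\le1$ a.s.

Let $\mathcal O$ be the union of the balls (6.2) over all $\theta^0$ and $\varepsilon$. These balls do not depend on $U$, $\zeta$, or $x_0$, and $\|\theta^\varepsilon-\theta^0\|_\infty\le\varepsilon\|\theta^0\|_\infty$. In view of Remark 4.2, we have proved our first main result.

**Proposition 6.1.** *Suppose that Condition 2.1 holds and that $K\ne\mathbb R^N$. There is an open, dense subset $\mathcal O$ of $\mathcal M$, in the norm $\|\cdot\|_\infty$, with the following property. For every $\theta\in\mathcal O$ and every $(U,\zeta,x_0)$ satisfying Condition 3.1, multipliers exist, and each of them is nonzero and singular.*

**Example 6.1.** Consider [9, Example 7.1] with zero interest, a cone $K\ne\mathbb R^N$, and $\zeta=\alpha x_0$, where $\alpha\in(0,1)$. Assume the growth bound of Condition 3.1, which follows from the assumptions in [9, Remark 7.6(b)]. For $\theta\in\mathcal O$, the optimality relations (7.24), (7.26)–(7.28), and (7.34) of [9] have no solution, although an optimal portfolio exists.

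Indeed, suppose that $(\tilde X,\tilde Y)$ were a solution. By (7.34) of [9], the integrable random variable $f:=\tilde Y(T)-U'(\tilde X(T))$ would be nonnegative, and would vanish on $\{\tilde X(T)>\zeta\}$. If $X(0)=x_0$ and $X(T)\ge\zeta+\xi$ with $\|\xi\|_\infty<\zeta$, then $X$ is positive and
$$U(X(T))+f\xi\le U(\tilde X(T))+\tilde Y(T)[X(T)-\tilde X(T)].$$
By (7.15), (7.16), and (7.28) of [9], the last term has nonpositive expectation. Thus $\xi\mapsto\mathrm E[f\xi]$ would be a multiplier, contrary to Proposition 6.1.

**Example 6.2.** Consider mean-variance selection with a floor. We minimize $\mathrm E[X^2(T)]$ over square-integrable, $K$-valued portfolios, subject to $\mathrm E[X(T)]=d$ and $X(T)\ge\zeta$, where $\zeta<x_0<d$. Let $\hat\vartheta$ be the value. A Kuhn–Tucker pair $(\mu,\Lambda)\in\mathbb R\times(L^\infty)^*$ is one for which
$$\mathrm E[X^2(T)]+\mu(\mathrm E[X(T)]-d)-\Lambda(\xi)\ge\hat\vartheta\quad\text{whenever }X(T)\ge\zeta+\xi.$$
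Such pairs exist for $\theta\in\mathcal M$, because the value is convex in $(d,\xi)$ and bounded near $(d,0)$. For the bound, use the wealth processes $x_0+\frac12(x_0-\zeta)(D_0^{je}-1)$ with $j\ge0$.

Given a pair, put $x^*:=-\mu/2$. The infimum of $\mathrm E[(X(T)-x^*)^2]$ subject to the floor alone is then $\hat\vartheta-2x^*d+(x^*)^2$, which is at least $(d-x^*)^2$. Comparison with the zero portfolio shows that $x^*>x_0$. Hence
$$U(x):=-[(x^*-x)^+]^2$$
satisfies Condition 3.1.

For $\|\xi\|_\infty<x^*-\zeta$, the infimum of $\mathrm E[(X(T)-x^*)^2]$ subject to $X(T)\ge\zeta+\xi$ equals $-\vartheta(\xi)$. This follows by stopping each wealth process when it reaches $x^*$, which also makes its portfolio square integrable. Thus the functionals which form a Kuhn–Tucker pair with $\mu$ are exactly the multipliers for $U$. If $K\ne\mathbb R^N$ and $\theta\in\mathcal O$, they are all nonzero and singular. The case $\zeta=0$ is the prohibition of bankruptcy.

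## 7. A Dini threshold

The markets constructed in Section 6 oscillate near $T$. We now ask how much continuity at $T$ rules out their behaviour. Let $\omega:(0,T]\to(0,\infty)$ be nonrandom and nondecreasing, and consider markets for which, a.s.,
$$|\lambda(u)-\lambda(t)|\le\omega(T-t),\qquad0\le t\le u<T.\tag{7.1}$$

**Condition 7.1.** *Condition 3.1 holds, and $U'$ is Lipschitz on a neighbourhood of $\zeta$.*

This includes the utility of Example 6.2. It ensures that $\rho(s)=O(s^{1/8})$.

**Proposition 7.1.** *Assume Conditions 2.1 and 7.1, and suppose that $\int_0^T\omega(s)s^{-1}ds<\infty$. If $\theta\in\mathcal M$ satisfies (7.1), then some multiplier has a nonzero regular part.*

*Proof.* Enlarging $\omega$, we may assume that $\omega(s)\ge s^{1/8}$. Take $s_0$ small, with $\omega(s_0)\le\frac12$, and define
$$\omega_n:=\omega(s_n),\qquad s_{n+1}:=(1-\omega_n)s_n,\qquad t_n:=T-s_n.$$
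The constants below do not depend on $s_0$. We have $s_n\downarrow0$ and $s_n-s_{n+1}=\omega_ns_n$, so
$$\sum_n\omega_n^2\le\int_0^{2s_0}\frac{\omega(s)}s\,ds,\qquad\sum_ns_n^2\le s_0.\tag{7.2}$$

Suppose that the assertion fails, so that $Y(T)\le1$ a.s. By Lemma 4.1(iv) and continuity, the stopping time $\tau:=\inf\{t\ge t_0:Y(t)=3\}$ is less than $T$ with positive probability. We work on that event. Let $\tau_1<T$ be the first time after $\tau$ at which $|Y-3|=1$.

Apply (5.5) at rational times, with $y_1=\frac32$ and $y_2=5$, and use (5.1) and (7.1). By continuity, for all $t\in[\tau,\tau_1]\cap[t_n,t_{n+1}]$,
$$\frac1m\le\bar a(t)\le m,\qquad|\log Y(t)-\lambda(t_n)\bar a(t)|\le k\omega_n.\tag{7.3}$$

Let $\tau_2$ be the first time $v$ for which there are $n$ and $u$ with
$$\tau\vee t_n\le u\le v\le t_{n+1},\qquad\bar X(v)\ge s_n^{-3}\bar X(u),$$
and let $\tau_2:=T$ if there is none. If $\tau_2<\tau_1$, then (7.3) shows that $\exp\{-j-1\}<\bar X(u)\le\exp\{-j\}$ for an integer $j\in[0,m^2/s_n]$.

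For given $n$ and $j$, consider the first time after $\tau\vee t_n$ at which $\bar X\le\exp\{-j\}$. The conditional $\mathrm Q$-probability that $\bar X$ later reaches $s_n^{-3}\exp\{-j-1\}$ is at most $3s_n^3$. Summing over $j$ and $n$, and using (7.2), gives $\mathrm Q(\tau_2<\tau_1\mid\mathcal F_\tau)\le ks_0$. By the Cauchy–Schwarz inequality,
$$\mathrm P(\tau_2<\tau_1\mid\mathcal F_\tau)\le k\sqrt{s_0}.\tag{7.4}$$

If $u\le v$ both belong to $[\tau,\tau_1\wedge\tau_2]\cap[t_n,t_{n+1}]$, then
$$\bar a^2(v)\ge(1-\omega_n)\bar a^2(u)-6s_n\log(1/s_n).$$
Together with (7.3), this implies that $Y(v)\ge Y(u)-k\omega_n$.

For a continuous local martingale $M$ with running maximum $M^*$, Itô's formula shows that $(M^*-M)^2-\langle M\rangle$ is a local martingale. Applied to the increments of $Y$ on the interval just considered, this bounds their conditional expected quadratic variation by $k\omega_n^2$. Hence
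$$\mathrm P(\tau_1\le\tau_2\mid\mathcal F_\tau)\le\mathrm E[(Y(\tau_1\wedge\tau_2)-3)^2\mid\mathcal F_\tau]\le k\sum_n\omega_n^2.\tag{7.5}$$
By (7.2), the bounds (7.4) and (7.5) have sum less than one for small $s_0$, which is a contradiction. ∎

The construction showing sharpness uses about $1/\omega(s)$ announcements, each of size about $\omega(s)$, while the remaining time falls from $s$ to $s/2$. Bad news lowers the future Sharpe ratio only if prices then rise unusually fast. This rarely happens, but it is the outcome on which an investor close to the floor is betting.

**Proposition 7.2.** *Assume Condition 2.1, with $K\ne\mathbb R^N$, and suppose that $\int_0^T\omega(s)s^{-1}ds=\infty$. Let $\theta^0\in\mathcal M$ have a constant Sharpe ratio $\lambda_0$, and let $\varepsilon>0$. There is a market $\theta\in\mathcal M$ satisfying (7.1) such that*
$$\|\theta(t)-\theta^0(t)\|\le\omega(T-t)\quad\text{for }t<T,\qquad\mathrm P(\theta=\theta^0\text{ on }[0,T])\ge1-\varepsilon,$$
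*and such that, for every $(U,\zeta,x_0)$ satisfying Condition 7.1, all multipliers are nonzero and singular.*

*Proof.* *Step I: the market.* If $\omega(0+)>0$, replace $\omega(s)$ by $\min\{\omega(s),1/\log(3T/s)\}$. We may thus assume that $\omega(0+)=0$. Define
$$\delta_n:=\max\Big\{\frac{\omega(s_n/4)}{\|\theta^0\|_\infty},\,s_n^{1/16}\Big\},\qquad s_{n+1}:=(1-\delta_n)s_n,$$
where $s_0<T/2$ is so small that $\delta_0\le\frac14$ and $16s_0^{1/16}\le\varepsilon$. Both sequences decrease to zero. Since $s_n-s_{n+1}\ge s_n^{17/16}$,
$$\sum_ns_n^{1/8}\le\int_0^{s_0}s^{-15/16}ds\le\varepsilon.\tag{7.6}$$
Moreover,
$$\delta_n^2\ge\frac1{2\|\theta^0\|_\infty}\int_{s_{n+1}}^{s_n}\frac{\omega(s/4)}s\,ds.$$
Therefore $\sum_{n\in\mathcal N}\delta_n^2=\infty$, where $\mathcal N:=\{n:\delta_n>s_n^{1/16}\}$.

Put $t_n:=T-s_n$, $t_n':=t_n-s_n^2$, and $z_n:=0$. Condition 5.1 holds, with $\mathrm P(A_n)=\frac12$, and $t_{n+1}'-t_n\ge\delta_ns_n/2$. Let $e$ be the unit vector process of $\theta^0$, and put $\hat W:=e^\top\bullet W$. Define
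$$J_n:=\{\hat W(t_{n+1}')-\hat W(t_n)>s_n^{1/4}\},\qquad G_n:=\bigcap_{j<n:\ s_j\le16s_n}J_j^c.$$
The event $G_n$ says that there has been no recent fast rise, and it belongs to $\mathcal F_{t_n'}$. Let
$$\chi(t):=\sup_{n\in\mathcal N}\delta_n\,1_{G_n\cap A_n^c\cap J_n}\,1_{[t_{n+1},\,T-s_n/4]}(t),\qquad\theta:=(1-\chi)\theta^0.$$
Then $0\le\chi(t)\le\min\{\frac14,\omega(T-t)/\|\theta^0\|_\infty\}$. This gives $\theta\in\mathcal M$, (7.1), and the stated bound on $\theta-\theta^0$. Chebyshev's inequality gives $\mathrm P(J_n)\le s_n^{1/2}$. By (7.6), $\chi$ vanishes identically with probability at least $1-\varepsilon$, and a.s. $G_n$ occurs for all large $n$.

In the next steps $n\in\mathcal N$ is large, and the estimates are uniform for $a$ in compact subsets of $(0,\infty)$. On $G_n$, all the terms of $\chi$ with index less than $n$ vanish on $[t_n,T]$.

*Step II: good news.* On $G_n\cap A_n\cap J_n$, the events $G_j$ with $j>n$ and $s_j\ge s_n/16$ all fail. Thus $\chi=0$ on $[t_n,T-s_n/16]$, and $\chi\le\delta_n$ afterwards.

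Take $\phi=(a/s_n)e\in\Phi_{t_n}(a)$. Under $\mathrm P^\phi$, the increment which defines $J_n$ has conditional mean at least $as_n^{1/16}/2$ and conditional variance at most $s_n$. Hence $\mathrm P^\phi(J_n^c\mid\mathcal F_{t_n})\le s_n^{1/2}$, and
$$g_{t_n}(a)\ge\lambda_0a(1-\delta_n/16)-O(s_n^{1/2})\quad\text{on }G_n\cap A_n.\tag{7.7}$$

*Step III: bad news.* Work on $G_n\cap A_n^c$, and let $\phi\in\Phi_{t_n}(a)$ be arbitrary. If $J_n$ occurs, then $\chi\ge\delta_n$ on at least half of $[t_n,T]$, so
$$I^\phi\le\lambda_0\int_{t_n}^T(1-\chi)\|\phi\|\,du\le\lambda_0a\sqrt{1-\delta_n/2}.$$
If $J_n$ does not occur, we use instead (2.2) and the fact that $\chi=0$ on $[t_n,t_{n+1}']$. These give
$$I^\phi\le\lambda_0\int_{t_n}^{t_{n+1}'}\phi^\top e\,du+\lambda_0a\sqrt{1-\delta_n/2}.$$
The process $\hat W-\int\phi^\top e\,du$ is a $\mathrm P^\phi$-Brownian motion. On $J_n^c$ the integral above is therefore at most $2s_n^{1/4}$, outside an event of conditional $\mathrm P^\phi$-probability at most $s_n^{1/2}$. Since always $I^\phi\le\lambda_0a$, we obtain
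$$g_{t_n}(a)\le\lambda_0a(1-\delta_n/4)+O(s_n^{1/4})\quad\text{on }G_n\cap A_n^c.$$
We also have $g_{t_n}(a)\le\lambda_0a$ everywhere. Parts (i) and (ii) of Lemma 5.1 now show that, on $G_n$,
$$\begin{aligned}g_{t_n'}(a)&\le\lambda_0a+\log\frac{1+\exp\{-\lambda_0a\delta_n/4\}}2+O(s_n^{1/4})\\&=\lambda_0a(1-\delta_n/8)+o(\delta_n).\end{aligned}\tag{7.8}$$

*Step IV: conclusion.* Condition 7.1 gives $\rho(2s_n)=O(s_n^{1/8})=o(\delta_n)$. By (7.7), (7.8), and Lemma 5.1(iii), a.s. on $\{Y(T)>1\}$,
$$\Delta_n\ge\lambda_0a_n\delta_n/16-o(\delta_n)$$
for all large $n\in\mathcal N$ such that $A_n$ occurs. The $A_n$ are independent and have probability $\frac12$, so $\sum_{n\in\mathcal N}\delta_n^21_{A_n}=\infty$ a.s. Since $\liminf_na_n>0$, this contradicts $\sum_n\Delta_n^2<\infty$. Therefore $Y(T)\le1$ a.s., and Remark 4.2 completes the proof. ∎

**Remark 7.1.** For every closed, convex cone other than $\{0\}$ and $\mathbb R^N$, markets with a positive constant Sharpe ratio exist: take $\theta^0=\sigma^\top\pi/\|\sigma^\top\pi\|$ with $\pi\in K\setminus\{0\}$. For these cones, and under Condition 7.1, the Dini condition is thus necessary and sufficient for every market in $\mathcal M$ satisfying (7.1) to have a multiplier with a nonzero regular part. Proposition 7.1 does not assert that the singular part of that multiplier vanishes. Constraint sets which are not cones are not covered by our results.
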